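\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Sharp Bounds on the Advantage of Semi-Nonnegative Matrix Factorization over NMF with Nonnegative Inputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semi-nonnegative matrix factorization (semi-NMF) removes the sign constraint from one factor of nonnegative matrix factorization (NMF). On nonnegative inputs it is as accurate as the truncated SVD. We determine how large its advantage over an optimal NMF of the same rank $k$ can be, measured by the part of the squared Frobenius norm that each model explains. Over all nonnegative inputs, the smallest ratio of NMF to semi-NMF is $(e^2+o(1))(\ln k)^2/k$. Over inputs of which semi-NMF explains at least half, it is $\Theta(k^{-1/2})$. Over inputs that semi-NMF reconstructs exactly, it is $\Theta(k^{-1/3})$. In particular, every nonnegative matrix of rank $k$ has a rank-$k$ NMF with relative squared error at most $1-k^{-1/3}/8$, and some binary matrices of rank at most $k$ force an error of $1-O(k^{-1/3})$. The first guarantee is attained by randomized rounding, and the other two by a deterministic greedy algorithm.
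\end{abstract}

\section{Introduction}

Low-rank factorization describes a data matrix by a few basis vectors and their coefficients. NMF, popularized by Lee and Seung \cite{LS}, requires both to be nonnegative, so that the data are expressed as sums of parts. Semi-NMF, introduced by Ding, Li and Jordan \cite{DLJ}, keeps the coefficients nonnegative and lets the basis take either sign.

Lu \cite{Lu} constructs a semi-NMF from the leading eigenvectors of the scatter matrix and observes that it often reconstructs nonnegative data better than NMF. The errors reported there are up to about $11\%$ smaller. However, a comparison with an iterative solver cannot separate the weakness of the solver from that of the model, and it does not show how large the difference can become.

In this work we compare the two global optima. Let $S_k(X)$ and $N_k(X)$ be the amounts of $\|X\|_F^2$ explained by optimal semi-NMF and optimal NMF of rank $k$. We prove the following.
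\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Nonnegative inputs $X$ & Infimum of $N_k(X)/S_k(X)$ & Proved in\\
\hline
all & $(e^2+o(1))(\ln k)^2/k$ & Theorem \ref{thm:all}\\
$S_k(X)\ge\|X\|_F^2/2$ & $\Theta(k^{-1/2})$ & Theorem \ref{thm:half}\\
$\operatorname{rank}X\le k$ & $\Theta(k^{-1/3})$ & Theorem \ref{thm:exact}\\
\hline
\end{tabular}
\end{center}
Each row combines a guarantee for matrices of every size with a matching construction.

Several facts about this comparison are known. Gillis and Kumar \cite{GK} proved that semi-NMF attains the SVD error when $X\ge0$ and $X^TX$ is irreducible. They also showed that this can fail for inputs of mixed sign. The Perron--Frobenius theorem gives $N_k\ge S_k/k$. A nonnegative matrix of rank at most two has an exact NMF of the same rank \cite{CR}, although optimal rank-two NMF of a general input is strongly NP-hard \cite{Va}. Liu and Tan \cite{LT} bound the relative error of NMF under a geometric assumption on the columns.

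In the other direction, nonnegative rank can be superpolynomial in the rank \cite{FMPTW}. This concerns the number of factors needed for an exact fit, and does not say how well $k$ factors can do. The closest work is that of Fawzi and Parrilo \cite{FP}, whose nonnegative nuclear norm can certify that a given matrix is far, in Frobenius norm, from all matrices of small nonnegative rank. We know of no earlier determination of the order of any of the three quantities above.

Our proofs borrow several ideas. Gaussian threshold rounding is taken from Karger, Motwani and Sudan \cite{KMS}. The noisy hypercube is a standard extremal example for higher-order Cheeger inequalities \cite{LOT}. Sudakov and Tomon \cite{ST} use singular vectors to find dense submatrices of low-rank matrices. Positivity of entrywise products of semidefinite matrices is used in a similar spirit by Balla \cite{Ba} for spherical codes, where a cube-root threshold also occurs, and by R\"aty, Sudakov and Tomon \cite{RST} for graph discrepancy. The graph in Theorem \ref{thm:exact} is a classical affine polar graph \cite{BV}. The main new step is Lemma \ref{lem:main}, which uses third and fourth moments to show that a greedy NMF cannot stall early.

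Section 2 states and proves the results. Section 3 gives the algorithm, Section 4 evaluates the bounds on examples, and Section 5 concludes.

\section{Problem Formulation and Main Results}

Let $X\in\R_{\ge0}^{m\times n}$ be nonzero. With $W\in\R^{m\times k}$ and $H\in\R^{k\times n}$, define
\[
S_k(X)=\|X\|_F^2-\inf_{W,\;H\ge0}\|X-WH\|_F^2,\qquad
N_k(X)=\|X\|_F^2-\inf_{W\ge0,\;H\ge0}\|X-WH\|_F^2 .
\]
Our question is how small the following ratio is, where the infimum runs over nonnegative matrices of all sizes:
\[
\Phi_k(\eta)=\inf\Big\{\frac{N_k(X)}{S_k(X)}\;:\;S_k(X)\ge\eta\|X\|_F^2\Big\},\qquad 0\le\eta\le1 .
\]

Fix a singular value decomposition $X=\sum_a\sigma_au_av_a^T$ with $\sigma_1\ge\sigma_2\ge\dots>0$. Put $r=\min(k,\operatorname{rank}X)$ and $X_k=\sum_{a\le r}\sigma_au_av_a^T$. Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors and matrices are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $J$ for the all-ones matrix.

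The first lemma is the result of Gillis and Kumar \cite[Corollary 5]{GK}, extended by continuity.

\begin{lemma}\label{lem:semi}
$S_k(X)=\|X_k\|_F^2=\sum_{a\le r}\sigma_a^2$.
\end{lemma}
\begin{proof}
The Eckart--Young theorem gives $S_k(X)\le\|X_k\|_F^2$. If $X>0$, we may take $v_1>0$. For large $t$ the vectors $v_1,v_2+tv_1,\dots,v_r+tv_1$ are nonnegative and span the row space of $X_k$. Taking them as rows of $H$ gives $X_k=WH$. Both sides of the identity are continuous in $X$, so it extends to $X\ge0$.
\end{proof}

Let $\mathcal Z_k$ be the set of nonzero matrices $Z=\sum_{l=1}^kw_lh_l^T$ with $w_l,h_l\ge0$. Optimizing the scale of $Z$ gives
\begin{equation}\label{eq:var}
N_k(X)=\sup_{Z\in\mathcal Z_k}\frac{\langle X,Z\rangle^2}{\|Z\|_F^2}.
\end{equation}
The choice $Z=|u_1||v_1|^T$ shows that $N_k(X)\ge\sigma_1^2$. For upper bounds we use a variant of the argument in \cite{FP}.

\begin{lemma}\label{lem:rect}
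Let $a,b\ge0$. If $w^TXh\le a\|w\|_1\|h\|_1+b\|w\|\|h\|$ for all $w,h\ge0$, then
$N_k(X)\le(a\sqrt{mn}+b\sqrt k)^2$.
\end{lemma}
\begin{proof}
Let $Z=\sum_lw_lh_l^T\in\mathcal Z_k$. Since the summands are nonnegative,
\[
\sum_l\|w_l\|_1\|h_l\|_1=\sum_{i,j}Z_{ij}\le\sqrt{mn}\,\|Z\|_F,\qquad
\sum_l\|w_l\|^2\|h_l\|^2\le\|Z\|_F^2 .
\]
The second inequality gives $\sum_l\|w_l\|\|h_l\|\le\sqrt k\|Z\|_F$. Now apply \eqref{eq:var}.
\end{proof}

We first treat arbitrary nonnegative inputs. This requires an estimate for Gaussian tails.

\begin{lemma}\label{lem:gauss}
Let $\zeta,\zeta'$ be jointly Gaussian standard normal variables with correlation $c$. Put $p=\Pr(\zeta>t)$ and $K(c)=p^{-2}\Pr(\zeta>t,\ \zeta'>t)$. For all sufficiently large $t$:
\begin{enumerate}
\item[(a)] $0\le K(c)\le1/p$ for all $c\in[-1,1]$;
\item[(b)] $K(c)\le1+O(1/t)$ for all $c\le t^{-3}$;
\item[(c)] $K(c)\ge et^2c/(1+1/t)$ for all $c\in[-1,1]$.
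\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate. By Plackett's identity \cite{Pl}, the derivative in $c$ of $\Pr(\zeta>t,\zeta'>t)$ is the joint density at $(t,t)$. If $\varphi$ is the standard normal density, this reads
\[
K'(c)=\Big(\frac{\varphi(t)}p\Big)^2\frac1{\sqrt{1-c^2}}\exp\Big(\frac{t^2c}{1+c}\Big),\qquad |c|<1 .
\]
Also $K(0)=1$, and the usual tail bounds give $t\le\varphi(t)/p\le t+1/t$. So $K$ is increasing and $K'=O(t^2)$ on $[0,t^{-3}]$. This proves (b).

Part (c) is trivial for $c\le0$. For $0\le s<c\le1$ we have $K'(s)\ge\frac{t^2}{1+c}\exp\big(\frac{t^2s}{1+c}\big)$. Integrating in $s$ gives $K(c)\ge\exp\big(\frac{t^2c}{1+c}\big)$. If $c\le1/t$, then (c) follows from $e^x\ge ex$. If $c>1/t$, then $K(c)\ge\exp\big(\frac{t^2}{t+1}\big)\ge et^2$ for large $t$.
\end{proof}

\begin{theorem}\label{thm:all}
As $k\to\infty$,
\[
\Phi_k(0)=(e^2+o(1))\frac{(\ln k)^2}{k}.
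\]
Moreover, $\Phi_k(0)\le e^2(\ln k)^2/k$ for every $k\ge3$.
\end{theorem}
\begin{proof}
Write $L=\ln k$.

\emph{Upper bound.} Put $\rho=1/L$ and $n=2^{k-1}$, and let
\[
X_{xy}=\frac1n\prod_{i=1}^{k-1}(1+\rho x_iy_i),\qquad x,y\in\{-1,1\}^{k-1}.
\]
This matrix is positive and symmetric. The constant function has eigenvalue $1$, and the $k-1$ coordinate functions have eigenvalue $\rho$. Hence $S_k(X)\ge k\rho^2$.

Let $\|\cdot\|_{L^s}$ denote the $s$-norm for the uniform probability measure on the entries of a vector or matrix. Bonami's hypercontractive inequality \cite{Bo} states that $\|Xh\|_{L^{s'}}\le\|h\|_{L^s}$ whenever $1<s\le s'$ and $\rho^2\le(s-1)/(s'-1)$. It applies to the conjugate exponents $s=1+\rho\le2$ and $s'=1+1/\rho$. By H\"older's inequality,
\[
w^TXh\le n\|w\|_{L^s}\|h\|_{L^s}=n\|wh^T\|_{L^s}.
\]
For $Z=\sum_lw_lh_l^T\in\mathcal Z_k$, nonnegativity gives $\sum_l\|w_lh_l^T\|_{L^s}^s\le\|Z\|_{L^s}^s$. Therefore
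\[
\langle X,Z\rangle\le nk^{1-1/s}\|Z\|_{L^s}\le nk^{\rho}\|Z\|_{L^2}=e\|Z\|_F .
\]
So $N_k(X)\le e^2$, and $N_k(X)/S_k(X)\le e^2L^2/k$.

\emph{Lower bound.} Let $X\ge0$ be arbitrary, scaled so that $\sigma_1=1$, and put $S=S_k(X)$. All asymptotic estimates below are uniform in $X$. Since $N_k(X)\ge1$, we may assume $S>k/(e^2L^2)$.

Let $\tau=\sum_{a\le r}\sigma_a$, so that $S\le\tau\le\sqrt{kS}$. Write
\[
\big(\sqrt{\sigma_a/\tau}\,u_a(i)\big)_{a\le r}=\alpha_i\theta_i,\qquad
\big(\sqrt{\sigma_a/\tau}\,v_a(j)\big)_{a\le r}=\beta_j\theta'_j,
\]
with $\alpha_i,\beta_j\ge0$ and unit vectors $\theta_i,\theta'_j\in\R^r$. Put $c_{ij}=\theta_i^T\theta'_j$ and $\mu_{ij}=\alpha_i^2\beta_j^2$. Then $\mu$ is a probability distribution and $(X_k)_{ij}=\tau\alpha_i\beta_jc_{ij}$. It follows that
\begin{equation}\label{eq:corr}
\sum_{i,j}X_{ij}\alpha_i\beta_jc_{ij}=\frac S\tau\ge\sqrt{\frac Sk},\qquad
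\sum_{i,j}\mu_{ij}c_{ij}^2=\frac S{\tau^2}\le\frac1S\le\frac{e^2L^2}k .
\end{equation}

Choose $t$ in Lemma \ref{lem:gauss} so that $p=L^3/\sqrt k$. Then $t^2=(1+o(1))L$ and $kp^2=L^6$. Draw independent standard Gaussian vectors $g_1,\dots,g_k\in\R^r$, and set
\[
w_l(i)=\alpha_i\mathbf 1[g_l^T\theta_i>t],\qquad
h_l(j)=\beta_j\mathbf 1[g_l^T\theta'_j>t],\qquad
Z=\frac1{kp^2}\sum_{l=1}^kw_lh_l^T .
\]
Then $\E Z_{ij}=\alpha_i\beta_jK(c_{ij})$. Since $X\ge0$, Lemma \ref{lem:gauss}(c) and \eqref{eq:corr} give
\[
\E\langle X,Z\rangle\ge(e-o(1))L\sqrt{S/k}.
\]
By independence, $\E Z_{ij}^2\le\mu_{ij}\big(K(c_{ij})^2+K(c_{ij})/L^6\big)$. By \eqref{eq:corr} and Markov's inequality, the pairs with $c_{ij}>t^{-3}$ have $\mu$-measure at most $e^2t^6L^2/k$. Parts (a) and (b) of Lemma \ref{lem:gauss} now give
\[
\sum_{i,j}\mu_{ij}K(c_{ij})^2\le1+O(1/t)+\frac{e^2t^6L^2}{kp^2}=1+o(1).
\]
By Cauchy--Schwarz the same bound holds for $\sum\mu_{ij}K(c_{ij})$, so $\E\|Z\|_F^2\le1+o(1)$. Every outcome satisfies $\langle X,Z\rangle\le\sqrt{N_k(X)}\,\|Z\|_F$. Taking expectations,
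\[
N_k(X)\ge\frac{(\E\langle X,Z\rangle)^2}{\E\|Z\|_F^2}\ge(e^2-o(1))\frac{L^2}k\,S .\qedhere
\]
\end{proof}

For large $k$, the hypercube matrix is poorly approximated by both models. We now turn to inputs that semi-NMF approximates well. Define
\[
\eps=\frac{\|X-X_k\|_F^2}{S_k(X)},\qquad Y=\sum_{a\le r}u_av_a^T .
\]
Thus $\eps\le1$ means that semi-NMF explains at least half of $\|X\|_F^2$, and $\eps=0$ means that $\operatorname{rank}X\le k$. The next lemma considers a partial approximation $B$ of small norm. If no vector in a short list gives a useful nonnegative correction to $B$, then $S_k(X)$ must be small.

\begin{lemma}\label{lem:main}
Suppose that $\sigma_1\le1$ and $\eps\le1$. Let $B\in\R_{\ge0}^{m\times n}$ satisfy $\|B\|_F<2$ and
\begin{equation}\label{eq:stall}
\big\|\big((X-B)^Tw\big)_+\big\|\le\frac{\|w\|}{\sqrt k},\qquad
\big\|\big((X-B)h\big)_+\big\|\le\frac{\|h\|}{\sqrt k}
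\end{equation}
for every column $w$ and every row $h^T$ of the three matrices $X$, $B$ and $|Y|$. Then
\[
S_k(X)<8\big(k^{1/3}+\sqrt{\eps k}\big).
\]
\end{lemma}
\begin{proof}
Put $S=S_k(X)$. We may assume $S\ge8k^{1/3}$, so in particular $S\ge8$. Note that $\|X\|_F^2\le2S$. Consider the $n\times n$ matrices
\[
G=X^TX,\qquad M=X^TY=\sum_{a\le r}\sigma_av_av_a^T,\qquad P=Y^TY=\sum_{a\le r}v_av_a^T .
\]
They satisfy $\|M\|_F=\sqrt S$ and $\|P\|_F=\|Y\|_F\le\sqrt k$.

\emph{Step 1: entrywise bounds.} For $C\in\{X,B,|Y|\}$ put $R_C=((X-B)^TC)_+$. Then $X^TC\le B^TC+R_C$, and \eqref{eq:stall} gives $\|R_C\|_F\le\|C\|_F/\sqrt k$. Using $C=X$ and then $C=B$,
\[
0\le G\le(X^TB)^T+R_X\le B^TB+R,\qquad\text{where }R=R_B^T+R_X .
\]
Using $C=|Y|$ and $X\ge0$,
\[
|M|\le X^T|Y|\le B^T|Y|+R',\qquad\text{where }R'=R_{|Y|}.
\]
Since $S\ge8$, the remainders satisfy
\begin{equation}\label{eq:rem}
\|R\|_F\le\frac{2+\sqrt{2S}}{\sqrt k}\le\frac73\sqrt{\frac Sk},\qquad\|R'\|_F\le1 .
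\end{equation}

\emph{Step 2: weights.} Let $B_j$ and $Y_j$ be the $j$th columns of $B$ and $Y$. Because $\|B\|_F<2$, we can choose $\beta_j>0$ with
\[
\beta_j^2\ge\frac{\|B_j\|^2}4+\frac{\|Y_j\|^2}k,\qquad\sum_j\beta_j^2\le2 .
\]
Give the pair $(j,l)$ mass $\beta_j^2\beta_l^2$, and write $\int$ and $\|\cdot\|_2$ for the integral and the $L^2$ norm of this measure. To an $n\times n$ matrix $A$ associate the function $\hat A(j,l)=A_{jl}/(\beta_j\beta_l)$, so that $\|\hat A\|_2=\|A\|_F$. Products of such functions are pointwise.

We have $\|B_j\|\le2\beta_j$ and $\|Y_j\|\le\sqrt k\beta_j$. Step 1 and Cauchy--Schwarz therefore give
\[
0\le\hat G\le4+\hat R,\qquad|\hat M|\le2\sqrt k+\hat R',\qquad|\hat P|\le k .
\]
Together with \eqref{eq:rem}, these imply
\begin{align}
\|\hat M\hat P\|_2&\le2\sqrt k\,\|P\|_F+k\|R'\|_F\le3k,\notag\\
\int\hat G\hat M\hat P&\le4\|M\|_F\|P\|_F+\|R\|_F\|\hat M\hat P\|_2\le11\sqrt{kS},\label{eq:three}\\
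\|\hat G\hat P\|_2&\le4\|P\|_F+k\|R\|_F\le4\sqrt{kS}.\label{eq:four}
\end{align}

\emph{Step 3: moments of $\hat M$.} Put $f_a(j)=v_a(j)/\beta_j$ and define the symmetric tensors
\[
T_{abc}=\sum_j\beta_j^2f_a(j)f_b(j)f_c(j),\qquad
T_{abcd}=\sum_j\beta_j^2f_a(j)f_b(j)f_c(j)f_d(j).
\]
Expand $G$, $M$ and $P$ in the vectors $v_a$. All resulting terms are nonnegative, so we may discard those with an index larger than $r$. By symmetry of the tensors and the AM--GM inequality,
\begin{align*}
\int\hat G\hat M\hat P&\ge\sum_{a,b,c\le r}\sigma_a^2\sigma_bT_{abc}^2
=\sum_{a,b,c\le r}\frac{\sigma_a^2+\sigma_c^2}2\,\sigma_bT_{abc}^2\\
&\ge\sum_{a,b,c\le r}\sigma_a\sigma_b\sigma_cT_{abc}^2=\int\hat M^3,\\[4pt]
\int\hat G^2\hat P^2&\ge\sum_{a,b,c,d\le r}\frac{\sigma_a^2\sigma_b^2+\sigma_c^2\sigma_d^2}2\,T_{abcd}^2
\ge\sum_{a,b,c,d\le r}\sigma_a\sigma_b\sigma_c\sigma_dT_{abcd}^2=\int\hat M^4 .
\end{align*}
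By \eqref{eq:three} and \eqref{eq:four},
\begin{equation}\label{eq:mom}
\sum_{a,b,c\le r}\sigma_a\sigma_b\sigma_cT_{abc}^2\le11\sqrt{kS},\qquad
\sum_{a,b,c,d\le r}\sigma_a\sigma_b\sigma_c\sigma_dT_{abcd}^2\le16kS .
\end{equation}
The hypotheses are invariant under transposition. So there are also row weights $\alpha_i>0$ with $\sum_i\alpha_i^2\le2$ such that the tensors $T'$ formed in the same way from $u_a(i)/\alpha_i$ satisfy \eqref{eq:mom}.

\emph{Step 4: moments of the data.} Now give the pair $(i,j)$ mass $\alpha_i^2\beta_j^2$, and put
\[
x(i,j)=\frac{X_{ij}}{\alpha_i\beta_j},\qquad y(i,j)=\frac{(X_k)_{ij}}{\alpha_i\beta_j}.
\]
By Cauchy--Schwarz and \eqref{eq:mom},
\[
\int y^3=\sum_{a,b,c\le r}\sigma_a\sigma_b\sigma_cT'_{abc}T_{abc}\le11\sqrt{kS},
\]
and in the same way $\int y^4\le16kS$. We also have
\[
\int x=\alpha^TX\beta\le2,\qquad\int xy=S,\qquad\int(x-y)^2=\eps S .
\]
Since $x\ge0$, Cauchy--Schwarz gives
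\[
S^2\le\int x\cdot\int xy^2\le2\Big(\int y^3+\int(x-y)y^2\Big)\le22\sqrt{kS}+8S\sqrt{\eps k}.
\]
Divide by $S$. The assumption $S\ge8k^{1/3}$ gives $22\sqrt{k/S}\le(22/\sqrt8)k^{1/3}<8k^{1/3}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:guarantee}
For every $k\ge1$ and every nonzero $X\ge0$ with $\eps\le1$,
\[
N_k(X)\ge\frac{S_k(X)}{8\big(k^{1/3}+\sqrt{\eps k}\big)} .
\]
\end{theorem}
\begin{proof}
Scale $X$ so that the right side equals $1$. If $\sigma_1\ge1$ we are done, so assume $\sigma_1<1$.

Start from $B=0$. If a column $w$ violates \eqref{eq:stall}, normalize it to unit length, put $h=((X-B)^Tw)_+$, and replace $B$ by $B+wh^T$. The added term is nonnegative, and $\|X-B\|_F^2$ decreases by
\[
2w^T(X-B)h-\|h\|^2=\|h\|^2>1/k .
\]
Treat a violating row symmetrically. If $k$ such steps can be made, then $B\in\mathcal Z_k$ and $\|X-B\|_F^2<\|X\|_F^2-1$, as required.

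Otherwise the process stops earlier, at a matrix $B$ that satisfies \eqref{eq:stall}. By our scaling the conclusion of Lemma \ref{lem:main} is false, so $\|B\|_F\ge2$. The inequality $\|X-B\|_F\le\|X\|_F$ gives $\langle X,B\rangle\ge\|B\|_F^2/2\ge\|B\|_F$. Hence $N_k(X)\ge1$ by \eqref{eq:var}.
\end{proof}

We next show that Theorem \ref{thm:guarantee} has the right order at both ends of its range. The constructions use the following standard facts \cite[Chapter 5]{LN}. Let $q$ be an odd prime, let $\psi(z)=e^{2\pi iz/q}$ for $z\in\F_q$, and let $\chi$ be the quadratic character. The Gauss sum $g=\sum_z\psi(z^2)$ satisfies $g^2=\chi(-1)q$, and
\begin{equation}\label{eq:gs}
\sum_{z\in\F_q}\psi(cz^2+\xi z)=\chi(c)\,g\,\psi\big(-\xi^2/(4c)\big)\qquad(c\ne0).
\end{equation}
A matrix $\big(f(x-y)\big)_{x,y\in\F_q^s}$ has the orthogonal eigenvectors $x\mapsto\psi(-\xi\cdot x)$, with eigenvalues $\sum_zf(z)\psi(\xi\cdot z)$. Its singular values are the moduli of these eigenvalues.

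\begin{theorem}\label{thm:exact}
For every $k\ge27$,
\[
\tfrac18\,k^{-1/3}\le\Phi_k(1)\le363\,k^{-1/3}.
\]
The upper bound is witnessed by a binary matrix with at most $k^{4/3}$ rows and columns in total.
\end{theorem}
\begin{proof}
The lower bound is Theorem \ref{thm:guarantee} with $\eps=0$. For the upper bound, let $q$ be the largest prime with $q^3\le k$. Then $q\ge3$, and $k<8q^3$ by Bertrand's postulate.

\emph{Construction.} Fix a nonsquare $\nu\in\F_q$ and define on $\F_q^4$
\[
Q(z)=z_1^2+z_2^2+z_3^2+\nu z_4^2,\qquad Q^*(\xi)=\xi_1^2+\xi_2^2+\xi_3^2+\nu^{-1}\xi_4^2 .
\]
Let $A_{xy}=\mathbf 1[Q(x-y)=0]$. By \eqref{eq:gs}, the eigenvalue of $A$ at $\xi$ is
\begin{align*}
\frac1q\sum_{c\in\F_q}\sum_z\psi\big(cQ(z)+\xi\cdot z\big)
&=q^3\mathbf 1[\xi=0]-q\sum_{c\ne0}\psi\big(-Q^*(\xi)/(4c)\big)\\
&=q^3\mathbf 1[\xi=0]+q-q^2\mathbf 1[Q^*(\xi)=0].
\end{align*}
Taking $\xi=0$ shows that $Q$ has $d=q^3-q^2+q$ zeros. So does $Q^*$, since $\nu^{-1}$ is also a nonsquare. Hence
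\begin{equation}\label{eq:srg}
A=J/q+qI-q^2\Pi,
\end{equation}
where $\Pi$ is a real orthogonal projection of rank $d$ whose range contains the constant vectors.

The off-diagonal entries of $A$ define a $(d-1)$-regular graph on $q^4$ vertices. Choose a partition of the vertices into sets $U$ and $V$ that cuts at least half of the edges. Let $X$ be the submatrix of $A$ with rows in $U$ and columns in $V$. The term $qI$ in \eqref{eq:srg} vanishes on this submatrix. Thus
\[
\operatorname{rank}X\le d\le k,\qquad\|X\|_F^2\ge\frac{q^4(d-1)}4\ge\frac{q^6(q-1)}4 .
\]

\emph{Bound for NMF.} Let $w,h\ge0$ be supported on $U$ and $V$ respectively. By \eqref{eq:srg},
\[
w^TXh\le\|w\|_1\|h\|_1/q+q^2\|\Pi w\|\|\Pi h\| .
\]
Since $w^TAw\ge0$, equation \eqref{eq:srg} also gives
\[
q^2\|\Pi w\|^2\le\|w\|_1^2/q+q\|w\|^2,
\]
and likewise for $h$. If $\|w\|_1\ge q\|w\|$ and $\|h\|_1\ge q\|h\|$, then $q^2\|\Pi w\|\|\Pi h\|\le2\|w\|_1\|h\|_1/q$. Otherwise suppose, by symmetry, that $\|w\|_1<q\|w\|$. Then $q\|\Pi w\|\le\sqrt{2q}\,\|w\|$, while $q\|\Pi h\|\le q\|h\|$. In both cases
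\[
w^TXh\le\frac3q\|w\|_1\|h\|_1+\sqrt{2q^3}\,\|w\|\|h\| .
\]
As $\sqrt{|U||V|}\le q^4/2$, Lemma \ref{lem:rect} gives, for every number $\ell$ of factors,
\begin{equation}\label{eq:ell}
N_\ell(X)\le\Big(\tfrac32q^3+\sqrt{2q^3\ell}\Big)^2 .
\end{equation}
For $\ell=k<8q^3$ this is at most $\frac{121}4q^6$. Therefore $N_k(X)/\|X\|_F^2\le121/(q-1)$. Finally, $q-1\ge2q/3>k^{1/3}/3$.
\end{proof}

\begin{theorem}\label{thm:half}
For every $k\ge9$,
\[
\tfrac1{16}\,k^{-1/2}\le\Phi_k(1/2)\le108\,k^{-1/2}.
\]
The upper bound is witnessed by a square binary matrix of order at most $k^{3/2}$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem \ref{thm:guarantee}, since $\eps\le1$. For the upper bound, let $q$ be the largest prime with $q^2\le k$, so that $q\ge3$ and $k<4q^2$. Put
\[
D=\{(a^2,ab,b^2):(a,b)\in\F_q^2\setminus\{0\}\},\qquad X_{xy}=\mathbf 1[x-y\in D]\quad(x,y\in\F_q^3).
\]
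The parametrization of $D$ is two-to-one, so $\|X\|_F^2=q^3(q^2-1)/2$.

\emph{Bound for semi-NMF.} Identify $\xi\in\F_q^3$ with the binary form $\xi_1a^2+\xi_2ab+\xi_3b^2$. The eigenvalue of $X$ at $\xi=0$ is $(q^2-1)/2$. There are $q^2-1$ forms $c\lambda(a,b)^2$, where $c\ne0$ and $\lambda$ runs over $q+1$ pairwise nonproportional linear forms. By \eqref{eq:gs}, the eigenvalue at such a form is $(q\chi(c)g-1)/2$. Its squared modulus, averaged over $c$, is $(q^3+1)/4$. These $q^2\le k$ eigenvalues give
\begin{equation}\label{eq:coneS}
S_k(X)\ge\frac{(q^2-1)^2+(q^2-1)(q^3+1)}4=\frac{q^2(q+1)^2(q-1)}4=\frac{q+1}{2q}\|X\|_F^2 .
\end{equation}
In particular, $S_k(X)>\|X\|_F^2/2$.

\emph{Bound for NMF.} Let $C$ be the set of all nonzero scalar multiples of elements of $D$, and put $A_{xy}=\mathbf 1[x-y\in C]$. Then $X\le A$. The set $C$ consists of $q+1$ lines through the origin, with the origin removed. So the eigenvalue of $A$ at $\xi$ is $q\,n_\xi-(q+1)$, where $n_\xi$ is the number of projective zeros of the binary form $\xi$. This equals $q^2-1$ for $\xi=0$. For $\xi\ne0$ we have $n_\xi\le2$, so its modulus is at most $q+1$. Thus for $w,h\ge0$,
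\[
w^TXh\le w^TAh\le\frac{q^2-1}{q^3}\|w\|_1\|h\|_1+(q+1)\|w\|\|h\| .
\]
Lemma \ref{lem:rect} gives
\begin{equation}\label{eq:coneN}
N_k(X)\le(q+1)^2\big(q-1+\sqrt k\big)^2\le9q^2(q+1)^2 .
\end{equation}
Dividing by \eqref{eq:coneS}, we obtain $N_k(X)/S_k(X)\le36/(q-1)\le108\,k^{-1/2}$.
\end{proof}

\section{Algorithm}

The proof of Theorem \ref{thm:guarantee} is constructive, because \eqref{eq:stall} has to be tested on only $3(m+n)$ vectors. Algorithm \ref{alg} states it for unscaled data. The output satisfies $\|X-WH\|_F^2\le\|X\|_F^2-\gamma$. The cost is one singular value decomposition and $O(kmn(m+n))$ further arithmetic operations. By Theorems \ref{thm:exact} and \ref{thm:half}, no NMF algorithm, whatever its running time, can improve the worst-case explained fraction on either class of inputs by more than a constant factor.

\begin{algorithm}[htbp]
\caption{Greedy construction of the nonnegative factors}\label{alg}
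\begin{algorithmic}
\STATE \textbf{Input:} a nonzero matrix $X\ge0$ and a rank $k$ for which $\eps\le1$
\STATE Compute $Y$ and $\gamma=S_k(X)/\big(8(k^{1/3}+\sqrt{\eps k})\big)$, and set $B=0$
\IF{$\sigma_1^2\ge\gamma$}
\STATE Set $B=|u_1||v_1|^T$ and record this term
\ELSE
\FOR{$l=1,\dots,k$}
\STATE For each nonzero column of $X$, $B$, $|Y|$, normalize it to $w$ and form $w\,((X-B)^Tw)_+^T$
\STATE For each nonzero row of $X$, $B$, $|Y|$, normalize it to $h^T$ and form $((X-B)h)_+\,h^T$
\STATE Let $\Delta$ be one of these matrices with the largest Frobenius norm
\STATE If $\|\Delta\|_F^2\le\gamma/k$, leave the loop; otherwise add $\Delta$ to $B$ and record it
\ENDFOR
\ENDIF
\STATE \textbf{Output:} the factors $W,H\ge0$ of the recorded terms, with $W$ multiplied by $\langle X,B\rangle/\|B\|_F^2$
\end{algorithmic}
\end{algorithm}

\section{Numerical Examples}

Table \ref{tab} compares the optimal relative squared errors $\|X-WH\|_F^2/\|X\|_F^2$ of the two models. Its entries are evaluations of the proved bounds, and no solver was run. The NMF column therefore applies to every algorithm and every initialization.

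The rows marked ``Cone'' use the matrix of Theorem \ref{thm:half} with $k=q^2$, together with \eqref{eq:coneS} and the first inequality of \eqref{eq:coneN}. The rows marked ``Quadric'' use the matrix of Theorem \ref{thm:exact} with $k=q^3$, for which \eqref{eq:ell} gives $N_k(X)/\|X\|_F^2\le34/(q-1)$. Zero semi-NMF error is attained in these rows, because every nonnegative matrix has an exact semi-NMF of its own rank \cite[Corollary 4]{GK}.

\begin{table}[htbp]
\centering
\caption{Optimal relative squared errors at rank $k$}\label{tab}
\begin{tabular}{|l|c|c|c|}
\hline
Matrix & $k$ & Semi-NMF & NMF\\
\hline
Cone, $q=31$ & $31^2$ & $\le0.484$ & $\ge0.733$\\
Cone, $q=101$ & $101^2$ & $\le0.496$ & $\ge0.920$\\
Cone, $q=1009$ & $1009^2$ & $\le0.500$ & $\ge0.992$\\
Quadric, $q=101$ & $101^3$ & $0$ & $\ge0.660$\\
Quadric, $q=1009$ & $1009^3$ & $0$ & $\ge0.966$\\
\hline
\end{tabular}
\end{table}

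The ranks in the table are large. These examples describe the limits of the two models, and we make no claim that typical data behave this way.

\section{Conclusion}

We determined how much can be gained by allowing a signed basis for nonnegative data. Semi-NMF can explain $(1+o(1))\,k/(e\ln k)^2$ times as much as the best NMF of the same rank, and no more. The largest factor is $\Theta(\sqrt k)$ when semi-NMF explains at least half of the data, and $\Theta(k^{1/3})$ when it explains all of it. In the last case, the worst relative squared error of optimal NMF is $1-\Theta(k^{-1/3})$, while that of semi-NMF is zero.

Two questions remain open. For fixed $\eta$ strictly between $1/2$ and $1$, our results place $\Phi_k(\eta)$ between constant multiples of $k^{-1/2}$ and $k^{-1/3}$, and do not determine its order. The leading constants in Theorems \ref{thm:exact} and \ref{thm:half} are also unknown.

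\end{document}
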